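# The co-emission divergence rate separates processes exactly below logarithmic memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The co-emission divergence rate (CDR) was proposed as a measure that vanishes only between identical stationary ergodic processes. We determine how much memory this property tolerates. Let $K_n\ge1$ be a non-decreasing, sublinear bound on the logarithmic cost of joining a word of length $n$ to an arbitrary history. We prove that the CDR separates the finite-alphabet ergodic processes obeying this bound if and only if $\liminf K_n/\ln n=0$. It therefore separates ergodic processes with finite classical or quantum hidden Markov models. However, every biased coin is at rate exactly zero from a process with different symbol frequencies, whose next output is influenced by the past beyond $k$ steps by at most $\varepsilon/k$, for any given $\varepsilon>0$. For uniformly positive processes whose words join directly at bounded cost $K$, we also show that a log-likelihood discrepancy of $\Delta$ per symbol forces a CDR of at least $e^{-O(K/\Delta)}$. Markov chains of growing order show that this is optimal.

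---

If a measure of distinguishability returns zero, are the two processes the same? If it returns a very small number, are they close? Yang, Binder, Gu and Elliott [1] made a positive answer to the first question, the *identity of indiscernibles*, one of their five requirements for such a measure. Building on co-emission probabilities [2], they introduced the CDR and showed how to compute it from three eigenvalues when hidden Markov models (HMMs) are available. Their Theorem 2 states that it meets all five requirements. The CDR has since served as the main figure of merit for compressing HMMs into quantum models [3], a use that relies on the second question as well.

Both questions are delicate, because the CDR weights sequences by their *squared* probabilities. For a biased coin, these weights concentrate on sequences that the coin almost never emits. In the language of statistical mechanics, the issue is whether two normalised potentials can share an equilibrium state once the temperature is halved. Classical theory rules this out for potentials with summable variations [4], and the Gibbs property of matrix products [5] can be used in the same way for finite irreducible HMMs. Merely continuous potentials often share equilibrium states [6], and Hofbauer's freezing transition produces examples with variations $C/k$ once $C$ is large enough [7]. Between these regimes, Pavlov [8] proved that a potential with sublogarithmic distortion has a unique equilibrium state. This does not say whether two potentials can have the same one. The usual tool for that question is Livšic's theorem, for which summability is sharp [9].

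In this Letter we locate the boundary. The identity of indiscernibles holds throughout the sublogarithmic regime, and fails at logarithmic memory with any positive coefficient. In particular, Theorem 2 of Ref. [1] is false for general stationary ergodic processes, although the eigenvalue formula for finite HMMs is unaffected. We then prove a quantitative version for uniformly positive processes, together with examples that match it.

All processes below are stationary and ergodic, on a finite alphabet $\mathcal A$ with at least two symbols. We write $P(x)$ for the probability of a word $x$, and $|x|$ for its length. Logarithms are natural, which rescales the rates of Ref. [1] by $\ln 2$. With $C_{PQ}(L)=\sum_{|x|=L}P(x)Q(x)$, the CDR is

$$
R_C(P,Q)=-\lim_{L\to\infty}\frac1{2L}\ln\frac{C_{PQ}(L)}{\sqrt{C_{PP}(L)\,C_{QQ}(L)}} . \tag{1}
$$

We quantify memory with decoupling conditions of the kind used in large deviation theory [10]. A *memory profile* is a non-decreasing sequence $K_n\ge1$ with $K_n=o(n)$. We call $P$ *$K$-decoupled* if the following hold for every $n$, every word $x$, and every word $y$ with $|y|\le n$:

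1. *Cutting*: $P(xy)\le e^{K_n}P(x)P(y)$.
2. *Joining*: $P(xzy)\ge e^{-K_n}P(x)P(y)$ for some connecting word $z$ with $|z|\le K_n$.

Connecting words allow for forbidden sequences and periodicity. If $z$ can always be taken empty, we call $P$ *strongly $K$-decoupled*.

For $K$-decoupled processes, the growth rates $\mu_{PQ}=\lim_L C_{PQ}(L)^{1/L}$, $\mu_P=\mu_{PP}$ and $\mu_Q=\mu_{QQ}$ exist. Hence so does $R_C\in[0,\infty]$ (Supplementary Information A). Our main result is the following dichotomy.

**Theorem 1.** *Let $K$ be a memory profile. The implication $R_C(P,Q)=0\Rightarrow P=Q$ holds for all $K$-decoupled processes $P,Q$ if and only if*

$$
\liminf_{n\to\infty}\frac{K_n}{\ln n}=0 .
$$

To relate this to familiar models, suppose that a process emits the symbol $\sigma$ with probability $g(\sigma\mid\text{past})>0$. Let $\mathrm{var}_k$ be the supremum of the change in $\ln g(\sigma\mid\text{past})$ over all $\sigma$ and all pairs of pasts that agree in their last $k$ symbols. If these variations are finite and tend to zero, the process is strongly decoupled with $K_n=1+\sum_{k<n}\mathrm{var}_k$.

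**Corollary 1.** *Suppose that each of $P$ and $Q$ either has a stationary finite-dimensional HMM, classical or quantum, or has strictly positive conditional probabilities with $\mathrm{var}_k=o(1/k)$. Then $R_C(P,Q)=0$ only if $P=Q$.*

The positive half of Theorem 1 rests on a comparison of individual words. Define

$$
a(w)=\frac{P(w)^2}{\mu_P^{|w|}},\qquad b(w)=\frac{Q(w)^2}{\mu_Q^{|w|}},\qquad E_n=K_n+nR_C(P,Q).
$$

**Lemma 1.** *Let $P,Q$ be $K$-decoupled with $R_C(P,Q)<\infty$, and let $1\le|w|\le n$. If $n\,b(w)>|w|\,e^{28E_n}$, then $b(w)\le e^{56E_n}a(w)$.*

This explains the logarithm. A block of length $n$ can test words whose length is of order $\ln n$, and the error of the test is of order $K_n$. The error per symbol disappears when $K_n/\ln n$ does. Supplementary Information B contains the proofs.

The negative half of Theorem 1 follows from an example that applies to every biased coin.

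**Theorem 2.** *Let $P$ be the independent binary process with $P(1)=p\in(\frac12,1)$, and let $q=1-p$. There is $\gamma_0>0$, depending only on $p$, such that for every $\varepsilon\in(0,1]$ some stationary ergodic binary process $Q$ has the following properties, where $\gamma=\gamma_0\varepsilon$.*

*(a) Its conditional probabilities satisfy $\mathrm{var}_k\le\varepsilon/(k+2)$ for all $k\ge0$. For all words $x,y$,*

$$
\left|\ln\frac{Q(xy)}{Q(x)Q(y)}\right|\le\varepsilon\ln(1+|y|).
$$

*(b) After every past, it emits $1$ with probability between $pe^{\gamma}$ and $1-q/2$.*

*(c) $R_C(P,Q)=0$. The divergence rate of the normalised $L_r$ distance also vanishes, for every real $r\ge2$.*

By (b), counting ones distinguishes these two processes with exponentially small error. Their fidelity divergence rate, the other measure introduced in Ref. [1], is at least $p^2\gamma^2/4$.

The construction uses the standard reading of a likelihood ratio as a gambler's wealth [11]. We want $Q(x)/P(x)$ never to be much larger than $e^{\gamma|x|}$, and to stay close to that value on the sequences favoured by $P^2$. Set

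$$
p_0=pe^{\gamma},\qquad q_0=1-p_0,\qquad \theta=\frac{q_0}{p_0}<1,\qquad \omega=\frac{q_0}{qe^{\gamma}}<1 .
$$

Every emitted $0$ opens an *account* with wealth $\omega$. An account closes when its wealth reaches $1$. At each step, only the most recently opened account that is still open places a bet. If it has wealth $W$ and age $\tau$, where $\tau=1$ on the step after it opens, its stake is

$$
s=\min\left\{\frac{\varepsilon}{2(\tau+T)},\ \frac{W^{-1}-1}{\theta}\right\}. \tag{2}
$$

Here $T\ge1$ is a constant depending only on $p$. If no account is open, $s=0$. The next symbol is drawn with probabilities

$$
g(1\mid\text{past})=p_0(1+\theta s),\qquad g(0\mid\text{past})=q_0(1-s). \tag{3}
$$

The bettor's wealth is multiplied by $1+\theta s$ on a $1$, and by $1-s$ on a $0$.

The second entry in Eq. (2) is bold play [12]: it is the stake with which a win closes the account exactly. The first entry limits the influence of old accounts. Giving priority to the youngest account prevents the distant past from affecting the younger ones.

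Under the weights $P^2$, ones occur with probability $p^2/(p^2+q^2)>p$, so the bets are favourable. Because $\sum_\tau\varepsilon/\tau$ diverges, even an old account has room to recover its losses. The main step, carried out in Supplementary Information C, is to show that recovery takes finite expected time despite interruptions by younger accounts.

The bias is necessary. If $P$ is the fair coin and $Q$ is binary, $R_C(P,Q)=0$ forces $Q$ to have collision entropy rate $\ln2$. Its Shannon entropy rate is then also $\ln2$, so $Q=P$.

We now turn to small non-zero values. We compare the CDR with the projective distance [13],

$$
\Delta(P,Q)=\limsup_{L\to\infty}\frac1L\max_{|x|=L}\left|\ln\frac{Q(x)}{P(x)}\right|,
$$

which bounds the Kullback–Leibler (KL) rate in both directions.

**Theorem 3.** *Let $P,Q$ be strongly $K$-decoupled. Suppose that $P(x),Q(x)\ge\eta^{|x|}$ for all words $x$, where $\eta>0$. There is a constant $C_\eta$, depending only on $\eta$, such that*

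$$
\Delta(P,Q)\le C_\eta\,\frac{K_n+nR_C(P,Q)}{\ln n}\qquad\text{for all }n\ge2. \tag{4}
$$

*In particular, if $K_n=K$ is constant and $\Delta>0$, then $R_C\ge\exp(-3C_\eta K/\Delta)$.*

When $R_C=0$, Eq. (4) gives $\Delta\le C_\eta\liminf K_n/\ln n$. Theorem 2 attains this up to a constant factor, since the words $1^L$ give $\Delta\ge\gamma_0\varepsilon$. The bound for constant $K$ is also optimal, up to the constant in the exponent.

**Theorem 4.** *Let $P$ be as in Theorem 2. There are $c,\delta_0>0$, depending only on $p$, with the following property. For every $K\ge1$ and $\delta\in(0,\delta_0]$, there is a binary Markov chain $Q$ of order $O(K/\delta)$ that is strongly decoupled with constant $K$, has all transition probabilities at least $q/2$, and satisfies*

$$
\Delta(P,Q)\ge\delta,\qquad Q(1)-P(1)\ge c\delta,\qquad R_C(P,Q)\le e^{-cK/\delta}.
$$

Both theorems are proved in Supplementary Information D. By subadditivity of entropy and Pinsker's inequality, the chains in Theorem 4 have KL rate at least $2c^2\delta^2$ with respect to $P$. The qualitative agreement between the CDR and the KL rate observed in Ref. [1] therefore does not extend to a power-law bound on the KL rate in terms of the CDR, even for uniformly positive finite-state processes with $K=1$, if the number of states may grow.

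In summary, a vanishing CDR identifies every process with a given memory profile precisely when that profile is sublogarithmic along a subsequence. This justifies using it as an equality test for ergodic finite classical and quantum models. As a measure of accuracy it needs more care: under the hypotheses of Theorem 3 with constant $K$, the best error per symbol that a small $R_C$ guarantees is of order $K/\ln(1/R_C)$. We have not determined the corresponding quantitative bound for processes with forbidden words.

---

# Supplementary Information

We first (A) establish growth bounds for decoupled processes and check that finite models are decoupled. We then prove (B) Lemma 1 and Theorem 1, (C) Theorem 2, and (D) Theorems 3 and 4. As in Ref. [1], $x_{i:j}=x_i\cdots x_{j-1}$. The empty word has probability $1$.

## A: Decoupling and its relation to HMMs

**Lemma 2.** *If $P,Q$ are $K$-decoupled, then $\mu_{PQ}$ exists, $|\mathcal A|^{-1}\le\mu_P\le1$, and for all $n\ge1$,*

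$$
C_{PQ}(n)\ge e^{-2K_n}\mu_{PQ}^n,\qquad C_{PP}(n)\le e^{3K_n}\mu_P^n . \tag{S1}
$$

*Proof.* The sequence $C_{PQ}(L)$ is non-increasing, and cutting gives $C_{PQ}(L+n)\le e^{2K_n}C_{PQ}(L)C_{PQ}(n)$. Hence, for every $n$,

$$
\limsup_{L}C_{PQ}(L)^{1/L}\le\big(e^{2K_n}C_{PQ}(n)\big)^{1/n}.
$$

Taking the lower limit over $n$ and using $K_n=o(n)$ shows that $\mu_{PQ}$ exists. The same display gives the first inequality. The bounds on $\mu_P$ follow from $|\mathcal A|^{-L}\le C_{PP}(L)\le1$.

For the second inequality, join $k$ words $y_1,\dots,y_k$ of length $n$ from left to right. The result has length at least $kn$ and probability at least $e^{-kK_n}\prod_iP(y_i)$. There are at most $(K_n+1)^k$ lists of connector lengths. For each list, the joined word determines $y_1,\dots,y_k$. Thus

$$
e^{-2kK_n}C_{PP}(n)^k\le(K_n+1)^k\,C_{PP}(kn).
$$

Take $k$th roots, let $k\to\infty$, and use $K_n+1\le e^{K_n}$. ∎

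The next lemma is essentially known [10,14]. Together with Theorem 1 it gives Corollary 1, since the maximum of two profiles that are $o(\ln n)$ is again $o(\ln n)$.

**Lemma 3.** *An ergodic process with a stationary finite-dimensional HMM, classical or quantum, is $K$-decoupled for a constant $K$.*

*Proof.* Classical HMMs are special cases of quantum ones. We may therefore write $P(x)=\operatorname{tr}\mathcal E_x(\rho)$, where $\mathcal E_x$ is the composition of the completely positive maps associated with the symbols of $x$. The map $\mathcal E=\sum_{\sigma\in\mathcal A}\mathcal E_\sigma$ preserves the trace, and $\mathcal E(\rho)=\rho$.

Choose such a representation of least dimension $d$. The support of $\rho$ is invariant under all Kraus operators, so by minimality $\rho\ge\rho_{\min}I$ for some $\rho_{\min}>0$. Then $\mathcal E_x(\rho)\le P(x)\rho/\rho_{\min}$, which gives the cutting inequality.

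Let $\xi$ be any state. The supports of $\sum_{j\le k}\mathcal E^j(\xi)$ grow strictly with $k$ until they become invariant under all Kraus operators. So the support of $\sum_{j<d}\mathcal E^j(\xi)$ is invariant, and carries a stationary state $\rho'$. The process $P'$ generated by $\rho'$ is stationary and satisfies $\rho_{\min}P'\le P$. Ergodicity gives $P'=P$, and minimality shows that this support is the whole space.

By compactness, there is $c>0$ with $\sum_{j<d}\mathcal E^j(\xi)\ge c\rho$ for all states $\xi$. Consequently $\sum_{|z|<d}P(xzy)\ge cP(x)P(y)$. The sum has a bounded number of terms, which gives the joining inequality. ∎

## B: Proof of Lemma 1 and Theorem 1

*Proof of Lemma 1.* We use the number of occurrences of $w$ to separate the weights $a$ and $b$. The insertion step is a quantitative form of the argument used to prove full support of equilibrium states; see, for example, Ref. [15].

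Write $K=K_n$ and $\ell=|w|$. Let $N(x)$ be the number of occurrences of $w$ in $x$, and set

$$
M=\max\big\{\ell,\ n\sqrt{a(w)b(w)}\big\},\qquad S=\{x\in\mathcal A^n:N(x)\le M\}.
$$

We extend $a$ and $b$ additively to sets of words. By Eq. (S1), $a(\mathcal A^j)$ and $b(\mathcal A^j)$ are at most $e^{3K}$ for $0\le j\le n$.

First, cutting twice gives $a(uwv)\le e^{4K}a(u)a(w)a(v)$ whenever $|uwv|=n$. Summing over $u$, $v$ and the position of $w$ yields $\sum_{|x|=n}a(x)N(x)\le ne^{10K}a(w)$. By Markov's inequality,

$$
a(S^c)\le e^{10K}\,\frac{n\,a(w)}{M}. \tag{S2}
$$

Second, take $x\in S$ and $t\in\{1,\dots,n\}$, and write $x=uv$ with $|u|=t$. Joining twice and cutting once produces a word $y=uzwz'v$ with $|z|,|z'|\le K$ and

$$
Q(y)\ge e^{-2K}Q(u)Q(w)Q(v)\ge e^{-3K}Q(x)Q(w).
$$

Fix the pair $(|z|,|z'|)$. Then $y$ and the position of the inserted copy of $w$ determine $(x,t)$. At most $M$ occurrences of $w$ in $y$ lie within $u$ or $v$, and at most $2\ell+2K$ meet $zwz'$. So each $y$ arises at most $M+2\ell+2K\le e^{2K}M$ times.

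There are at most $(K+1)^2\le e^{2K}$ pairs of connector lengths, and $|y|\ge n+\ell$. Squaring and summing therefore gives

$$
n\,e^{-6K}Q(w)^2\sum_{x\in S}Q(x)^2\le e^{4K}M\,C_{QQ}(n+\ell)\le e^{12K}M\mu_Q^{\,n+\ell},
$$

where the last step uses cutting and Eq. (S1). That is,

$$
b(S)\le e^{18K}\,\frac{M}{n\,b(w)}. \tag{S3}
$$

Finally, Eq. (S1) gives $\sum_{|x|=n}\sqrt{a(x)b(x)}\ge e^{-2K-2nR_C}$. Apply the Cauchy–Schwarz inequality on $S$ and on $S^c$, and substitute Eqs. (S2), (S3) and the value of $M$:

$$
e^{-2K-2nR_C}\le e^{3K/2}\Big(\sqrt{b(S)}+\sqrt{a(S^c)}\Big)
\le2e^{21K/2}\max\left\{\Big(\frac{\ell}{n\,b(w)}\Big)^{1/2},\Big(\frac{a(w)}{b(w)}\Big)^{1/4}\right\}.
$$

The maximum is thus at least $e^{-14E_n}$. By hypothesis its first entry is smaller than this, so $a(w)/b(w)\ge e^{-56E_n}$. ∎

*Proof of Theorem 1.* Suppose first that $\liminf K_n/\ln n>0$. Since $K_n\ge1$, there is $\varepsilon\in(0,1]$ with $K_n\ge\varepsilon\ln(1+n)$ for all $n$. The two processes of Theorem 2 are then distinct, $K$-decoupled, and at rate zero. They remain so when viewed on a larger alphabet.

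Conversely, suppose that $\liminf K_n/\ln n=0$ and $R_C(P,Q)=0$. By symmetry we may assume $\mu_Q\le\mu_P$. We first show that

$$
Q(w)\le e^{2K_{|w|}}P(w)\qquad\text{for every non-empty word }w. \tag{S4}
$$

Fix $w$ with $Q(w)>0$, and put $\ell=|w|$ and $\zeta=K_\ell-\ln Q(w)$. Join $k$ copies of $w$ using the connectors of $Q$, and call the result $w_k$. Then

$$
|w_k|\le k(\ell+K_\ell),\qquad Q(w_k)\ge e^{-kK_\ell}Q(w)^k,\qquad P(w_k)\le e^{kK_\ell}P(w)^k .
$$

The last bound holds because $P(xzw)\le e^{K_\ell}P(xz)P(w)\le e^{K_\ell}P(x)P(w)$ for all $x,z$.

Let $n\to\infty$ along a subsequence on which $K_n=o(\ln n)$, and take $k=\lfloor\ln n/(4\zeta)\rfloor$. Then $b(w_k)\ge Q(w_k)^2\ge n^{-1/2}$ and $|w_k|=O(\ln n)$, so Lemma 1 applies to $w_k$ for large $n$. As $\mu_Q\le\mu_P$, it gives $Q(w_k)\le e^{28K_n}P(w_k)$. Hence

$$
Q(w)\le e^{2K_\ell+28K_n/k}P(w).
$$

Since $K_n/k\to0$, Eq. (S4) follows.

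Now assume $P\ne Q$. We count sequences that switch from one kind of typical behaviour to the other, in the spirit of Pavlov's uniqueness argument [8]. Choose a word $u$ with $P(u)\ne Q(u)$. Call a word *$P$-like* if the frequency of $u$ in it differs from $P(u)$ by less than $|P(u)-Q(u)|/2$. Define *$Q$-like* in the same way. No word is both.

For an integer $\ell_0$, let $\mathcal X_t$ be the set of words of length $t$ whose suffixes of length at least $\ell_0$ are all $P$-like. Let $\mathcal Y_n$ be the set of words of length $n$ whose prefixes of length at least $\ell_0$ are all $Q$-like. By the pointwise ergodic theorem for the shift and its inverse, we can fix $\ell_0$ so that $P(\mathcal X_t)\ge\frac12$ and $Q(\mathcal Y_n)\ge\frac12$ for all $t,n$. By Eq. (S4), $P(\mathcal Y_n)\ge\frac12e^{-2K_n}$.

Fix $n$. For each $t\in\{0,\dots,n\}$, join every word of $\mathcal X_t$ to every word of $\mathcal Y_n$ using the connectors of $P$. There are at most $K_n+1\le e^{K_n}$ connector lengths. For one of them, say $j_t$, the event

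$$
F_t=\{x_{0:t}\in\mathcal X_t,\ \ x_{t+j_t:\,t+j_t+n}\in\mathcal Y_n\}
$$

has $P(F_t)\ge\frac14e^{-4K_n}$.

If $t+K_n+\ell_0\le t'\le n$, then $F_t$ and $F_{t'}$ are disjoint. Indeed, the block $x_{t+j_t:\,t'}$ has length between $\ell_0$ and $n$, so on their intersection it would be both $Q$-like and $P$-like. We can therefore select at least $n/(K_n+\ell_0+1)$ disjoint events, which gives

$$
n\le4e^{4K_n}(K_n+\ell_0+1)\qquad\text{for all }n.
$$

This contradicts $\liminf K_n/\ln n=0$. ∎

## C: Proof of Theorem 2

We first fix the constants. Put

$$
v=\frac{p^2}{p^2+q^2},\qquad m=\frac2{2v-1},\qquad \beta=\frac13\Big(\frac{vq}{p}-(1-v)\Big),\qquad \Lambda=\frac{2m+3}{\beta},\qquad T=\frac{3\Lambda}{\beta}.
$$

Here $3\beta=q(p-q)/(p^2+q^2)$, so $0<\beta<\frac13$. As $\gamma\to0$, we have $q_0\to q$, $\theta\to q/p$ and $\ln(1/\omega)\sim\gamma/q$. We may thus choose $\gamma_0>0$ so that, for all $0<\gamma\le\gamma_0$,

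$$
q_0\ge\frac{2q}3,\qquad v\theta-(1-v)\ge2\beta,\qquad \ln\frac1\omega\le\frac{2\gamma}q, \tag{S5}
$$

and also so that

$$
(1+T)\big(e^{4\Lambda\gamma_0/q}-1\big)\le2-\frac1v . \tag{S6}
$$

None of these constants depends on $\varepsilon$.

*The process, and parts (a) and (b).* An account bets exactly when it is open and all later accounts are closed. Its whole history is therefore a function of the symbols emitted from its opening onwards. In particular, Eqs. (2) and (3) define $g$ for every infinite past. The two probabilities sum to $1$, and no wealth ever exceeds $1$. Since $0\le s\le\frac14$ and $q_0\ge2q/3$, part (b) holds.

Consider two pasts that agree in their last $k$ symbols. If an account opened within those symbols is still open, the two stakes are equal. Otherwise both stakes lie in $[0,\varepsilon/(2(k+2))]$. Using $-\ln(1-s)\le2s$ and $\ln(1+\theta s)\le s$, we get $\mathrm{var}_k\le\varepsilon/(k+2)$.

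Every continuous, strictly positive $g$ on a finite alphabet is the conditional law of a stationary process [16]. That process is unique when $\sum_k\mathrm{var}_k^2<\infty$ [17]. It is then ergodic, since its ergodic components have the same conditional law. Let $Q$ be this process.

Write $\kappa_L=\varepsilon\ln(1+L)$. As $\sum_{k<L}\mathrm{var}_k\le\kappa_L$, the conditional probabilities of a word $y$ of length $L$ after any two pasts differ by a factor of at most $e^{\kappa_L}$. Both $Q(y\mid x)$ and $Q(y)$ are averages of such probabilities. This proves (a).

*The likelihood ratio.* Start from the past consisting only of ones, which has no accounts, and read a word $x$ of length $L$. Let $e^{-U(x)}$ be the product of the final wealths of all accounts. Then $U\ge0$, and only open accounts contribute to $U$.

A symbol $1$ multiplies this product by $1+\theta s$, and has probability $e^\gamma p\,(1+\theta s)$. A symbol $0$ multiplies it by $\omega(1-s)$, and has probability $e^\gamma q\,\omega(1-s)$. So the conditional probability of $x$ is exactly $e^{\gamma L-U(x)}P(x)$. Changing the past gives

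$$
e^{-\kappa_L-U(x)}\le\frac{Q(x)}{e^{\gamma L}P(x)}\le e^{\kappa_L}. \tag{S7}
$$

It remains to show that $U$ is small under the relevant weights. Let $B\in\{1,2,\dots,\infty\}$ be the *lifetime* of an account, meaning its age at the bet that closes it.

**Lemma 4.** *Suppose that the symbols are independent, and equal $1$ with probability $\nu_1\in[v,1)$ and $0$ with probability $\nu_0=1-\nu_1$. Then $\mathbb E B\le m$.*

*Proof.* After a losing bet, an account waits for the lifetime of the account opened by that loss. We first study an auxiliary account, for which these waits are replaced by independent, identically distributed non-negative integers of mean at most $m$. The waits are also independent of the outcomes of its bets. We claim that the auxiliary account has expected lifetime at most $m$.

Let $\lambda=2\Lambda/\varepsilon\ge1$. Just before a bet, put

$$
t=\tau+T,\qquad Y=W^{-\lambda}\ge1,\qquad V=t\,(Y-1)\ge0,\qquad u=\lambda s .
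$$

Equation (2) gives $s\le u\le\Lambda/t\le\beta/3<\frac14$. Taylor expansion then yields

$$
(1+\theta s)^{-\lambda}\le1-\theta u+u^2,\qquad (1-s)^{-\lambda}\le1+u+3u^2\le e^{2u}.
$$

Let primes denote values just before the next bet, with $Y'=1$ and $V'=0$ if the account closes. In the next two displays, expectations are conditional on the history so far. By Eq. (S5), $\nu_1\theta-\nu_0\ge2\beta$, so

$$
\mathbb E\,Y'\le Y(1-2\beta u+3u^2)\le Y(1-\beta u).
$$

We also have $0\le Y'-1\le Ye^{2u}-1$ and $\mathbb E(t'-t)\le1+m$. Since $V'-V=t(Y'-Y)+(t'-t)(Y'-1)$,

$$
\mathbb E(V'-V)\le-\beta u\,tY+(1+m)(Ye^{2u}-1). \tag{S8}
$$

Call a bet *capped* if the first entry of Eq. (2) attains the minimum, and *bold* otherwise.

- For a capped bet, $ut=\Lambda$ and $e^{2u}\le2$. The right side of Eq. (S8) is at most $Y(-\beta\Lambda+2m+2)=-Y\le-1$.
- For a bold bet, $Y=(1+\theta s)^\lambda\le e^u$, and $e^{3u}-1\le5u$. The right side is at most $u\,(-\beta T+5m+5)\le0$.

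Thus $V$ plus the number of capped bets already placed is a non-negative supermartingale. The expected total number of capped bets is at most the initial value of $V$, which is $(1+T)(\omega^{-\lambda}-1)$. Equation (S5) gives $\lambda\ln(1/\omega)\le4\Lambda\gamma_0/q$, so by Eq. (S6) this value is at most $2-1/v$.

Each bold bet closes the account with conditional probability $\nu_1$. The expected number of bold bets is therefore at most $1/\nu_1\le1/v$, and the expected number of all bets is at most $2$. Given that a bet is placed, it takes expected time at most $1+\nu_0m$, including any wait that follows. The expected lifetime is consequently at most

$$
2(1+\nu_0m)\le2\big(1+(1-v)m\big)=m,
$$

as claimed.

We return to the actual account. By the strong Markov property, it evolves by the same rules, with waits that are independent copies of $B$. These might a priori be infinite, so we prove $\mathbb E\min(B,k)\le m$ by induction on $k$. The case $k=0$ is trivial.

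Assume the bound for $k$, and replace each wait $B_i$ by $\min(B_i,k)$. This gives an auxiliary account, whose lifetime $\tilde B$ has mean at most $m$. The two accounts agree until some wait exceeds $k$, and if that happens both lifetimes are at least $k+1$. So $\min(B,k+1)=\min(\tilde B,k+1)$, which completes the induction. Monotone convergence gives $\mathbb EB\le m$. ∎

*Part (c).* Under the law of Lemma 4, the expected number of accounts open after $L$ symbols is at most $\sum_{\tau\ge0}\Pr(B>\tau)\le m$. A bet at age $\tau$ lowers $\ln W$ by at most $\varepsilon/(\tau+1)$. Each open account therefore contributes at most $\ln(1/\omega)+\kappa_L$ to $U$, and

$$
\mathbb E\,U\le m\big(\ln(1/\omega)+\kappa_L\big)=O(\ln L). \tag{S9}
$$

Fix $r\ge2$. On words of length $L$, let $\hat P=P/\|P\|_r$ and $\hat Q=Q/\|Q\|_r$. The normalised $L_r$ distance is $D=2^{-1/r}\|\hat P-\hat Q\|_r\in[0,1]$. Its divergence rate, as defined in Ref. [1], is $-\lim_L\frac1{2L}\ln(1-D^2)$. For $r=2$ this is Eq. (1).

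The weights $\hat P(x)^r$ form the law of independent symbols with $\nu_1=p^r/(p^r+q^r)\ge v$. Equation (S7) gives $\hat Q\ge e^{-2\kappa_L-U}\hat P$. For $\alpha,\alpha'\ge0$ we have $\alpha^r+\alpha'^r-|\alpha-\alpha'|^r\ge\min(\alpha,\alpha')^r$. Combining these facts with Jensen's inequality,

$$
1-D^2\ge\frac2r(1-D^r)\ge\frac1r\sum_{|x|=L}\min\big(\hat P(x),\hat Q(x)\big)^r\ge\frac1r\exp\big(-2r\kappa_L-r\,\mathbb E\,U\big).
$$

By Eq. (S9), the right side decays at most polynomially in $L$. The rate is therefore zero, which proves Theorem 2. ∎

We also verify the statement about the fidelity divergence rate. The function $y\mapsto\sqrt{py}+\sqrt{q(1-y)}$ decreases on $[p,1]$. By (b) and induction on $L$,

$$
\sum_{|x|=L}\sqrt{P(x)Q(x)}\le\big(\sqrt{pp_0}+\sqrt{qq_0}\big)^L\le\big(1-(p_0-p)^2\big)^{L/2}.
$$

The rate, which is the limit of $-\frac1{2L}$ times the logarithm of this sum, exists by the argument of Lemma 2. It is at least $(p_0-p)^2/4\ge p^2\gamma^2/4$.

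## D: Proof of Theorems 3 and 4

*Proof of Theorem 3.* Put $H=\ln(1/\eta)\ge\ln2$. The positivity assumption gives $R_C<\infty$ and $\Delta\le H$. Since $E_n\ge1$, Eq. (4) holds with the constant $\max(8H^2,60H)$ whenever $\ln n<8H$ or $\ln n<60E_n$.

Otherwise, let $\ell=\lfloor\ln n/(8H)\rfloor$. Then $\ln n/(16H)\le\ell\le n^{1/4}$. Every word $w$ of length $\ell$ has $a(w),b(w)\ge\eta^{2\ell}\ge n^{-1/4}$, so

$$
\frac{n\min\{a(w),b(w)\}}{\ell}\ge n^{1/2}>e^{28E_n}.
$$

Applying Lemma 1 in both directions gives

$$
\left|\ln\frac{Q(w)}{P(w)}-\frac\ell2\ln\frac{\mu_Q}{\mu_P}\right|\le28E_n\qquad\text{for all }w\in\mathcal A^\ell .
$$

As $P$ and $Q$ both sum to $1$ on $\mathcal A^\ell$, the constant $\frac\ell2\ln(\mu_Q/\mu_P)$ has absolute value at most $28E_n$. Hence $|\ln(Q(w)/P(w))|\le56E_n$.

Split a long word into blocks of length $\ell$ and a shorter remainder. By strong decoupling, each split changes the log-likelihood ratio by at most $2K_\ell\le2E_n$. Therefore

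$$
\Delta\le\frac{58E_n}{\ell}\le\frac{928H\,E_n}{\ln n},
$$

which proves Eq. (4).

Now let $K_n=K$ and $\Delta>0$. Letting $n\to\infty$ in Eq. (4) shows that $R_C>0$, and there is nothing to prove if $R_C\ge1$. Otherwise, take $n=\lceil1/R_C\rceil$. Then $nR_C\le2$, so $\Delta\le3C_\eta K/\ln(1/R_C)$, as required. ∎

*Proof of Theorem 4.* Let $\nu$ be the coin with $\nu(1)=v=p^2/(p^2+q^2)$. Put

$$
p_*=\frac{p+v}2,\qquad c_1=(v-p_*)^2,\qquad \chi=\frac2q,\qquad \delta_0=\min\Big\{\frac{p_*-p}2,\ \frac{c_1}{2\chi}\Big\},\qquad h=\Big\lfloor\frac K{\chi\delta}\Big\rfloor\ge1 .
$$

Let $G$ be the set of words of length $h$ with fewer than $p_*h$ ones. The chain $Q$ emits $1$ with probability $p+\delta$ if its last $h$ symbols lie in $G$, and with probability $p$ otherwise.

Since $\delta<q/4$, all transition probabilities are at least $q/2$. For each symbol, the two possible probabilities differ by a factor of at most $e^{\chi\delta}$. A change of past affects only the next $h$ of them, so $Q$ is strongly decoupled with constant $K\ge\chi\delta h$.

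The bound $Q(0^L)\le(q-\delta)^{L-h}$ gives $\Delta\ge\ln(q/(q-\delta))\ge\delta$. Markov's inequality gives $Q(G^c)\le(p+\delta)/p_*$, and so

$$
Q(1)-p=\delta\,Q(G)\ge\frac{p_*-p}{2p_*}\,\delta .
$$

To bound the CDR, note that

$$
\frac{C_{PQ}(L)}{\sqrt{C_{PP}(L)C_{QQ}(L)}}=\frac{\mathbb E_\nu[Q/P]}{\sqrt{\mathbb E_\nu[(Q/P)^2]}},
$$

where the expectations are over words $x$ of length $L$. Let $J(x)$ count the times $t$ with $h\le t<L$ and $x_{t-h:t}\in G$. Then $|\ln(Q(x)/P(x))|\le\chi\delta\,(h+J(x))$. Hoeffding's inequality gives $\nu(G)\le e^{-2c_1h}$, so by Jensen's inequality

$$
\mathbb E_\nu[Q/P]\ge\exp\big(-K-\chi\delta L e^{-2c_1h}\big).
$$

For the denominator, write $J=\sum_{j=0}^{h-1}J_j$ according to the residue of $t$ modulo $h$. Each $J_j$ is a sum of at most $L/h$ independent indicators. Hölder's inequality and $2\chi\delta\le c_1$ give

$$
\mathbb E_\nu e^{2\chi\delta J}\le\prod_{j}\big(\mathbb E_\nu e^{2\chi\delta hJ_j}\big)^{1/h}\le\big(1+e^{2\chi\delta h}\nu(G)\big)^{L/h}\le\exp\big(Le^{-c_1h}\big).
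$$

Hence $\mathbb E_\nu[(Q/P)^2]\le\exp(2K+Le^{-c_1h})$. Substituting both estimates into Eq. (1),

$$
R_C(P,Q)\le\tfrac12\chi\delta\,e^{-2c_1h}+\tfrac14e^{-c_1h}\le e^{-c_1h}.
$$

Since $h\ge K/(2\chi\delta)$, the theorem holds with $c=\min\{c_1/(2\chi),\ (p_*-p)/(2p_*)\}$. ∎
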